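# The Entropy Cost of Pseudorandomness against Quantum Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little entropy an $n$-qubit state can have while a single copy of it looks maximally mixed to circuits with quantum advice. We prove three results. (1) Suppose $s\ge Cn$, $\varepsilon<1/10$ and $n\ge C\log(s/\varepsilon)$ for a large constant $C$. Then the least rank of a state that $\varepsilon$-fools all such circuits of size $s$ is $\Theta(\sqrt{s/n}/\varepsilon)$. Up to $O(\log n)$ bits, this is *half* the max-entropy that a classical distribution needs. (2) For every spectrum, we give an asymptotically exact formula for the advantage that $S$ qubits of advice achieve in the hardest eigenbasis. It holds up to additive error $\eta$ when $S/n\to\infty$, $S/\eta=2^{o(n)}$, and the circuit size lies between $(S/\eta)^C$ and $2^{n/2}$. (3) For $s\ge n$, *every* $n$-qubit state is $\varepsilon$-indistinguishable, for size-$s$ circuits with quantum advice, from a state of rank $O(\sqrt{s\log s}/\varepsilon)$. All results are unconditional. The low-rank states come from the probabilistic method, and we do not claim that they can be prepared efficiently.

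## 1 Introduction

Computational entropy is useful because a source can appear to have far more entropy than it has. Chen, Chung, Lai, Vadhan and Wu [CCL+17] developed this theory for quantum states. They emphasized an extreme example: a random pure state, which has no entropy, looks maximally mixed to small circuits [BMW09, GFE09]. They used it to refute a quantum Dense Model Theorem.

The example breaks once the distinguisher has quantum advice, because the advice can be a copy of the state. Chen et al. asked whether entropy $o(n)$ is achievable in that model. In this work, we find how far their example can be pushed, with matching upper and lower bounds on the entropy.

Throughout, $C$ is a sufficiently large absolute constant, $s\ge n\ge2$, and a distinguisher receives one copy of its input.

### 1.1 Pseudorandom States and Quantum Advice

**Distinguishers.** Following [CCL+17], two states are $(s,\varepsilon)^*$-*indistinguishable* if no size-$s$ circuit, with its ancillas in an arbitrary state, tells them apart with advantage above $\varepsilon$. A state is $(s,\varepsilon)^*$-*pseudorandom* if it is indistinguishable in this sense from the maximally mixed state.

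We measure true entropy by the logarithm of the rank (max-entropy) or by von Neumann entropy. Min-entropy is unsuitable here, since an $\varepsilon$-perturbation already lowers it to $\log(1/\varepsilon)$.

**Sparse pseudorandom distributions.** Goldreich and Krawczyk [GK92] showed that distributions with small support can fool classical circuits. Qian [Qia23] and Morimae, Nehoran and Yamakawa [MNY23] extended this to quantum advice, using [CGLQ20, Liu23]. This answers the qualitative question of [CCL+17].

An observation of Ma, reported in those papers, brings the support down to $s/\varepsilon^2$ up to $\mathrm{poly}(n)$ factors. Classical attacks match this [DTT10, PS17]. So for classical distributions the answer is $\log s+2\log(1/\varepsilon)\pm O(\log n)$ bits. We know of no better previous bound for quantum states. We show that they need half as much.

**Theorem 1.1 (Least entropy of a pseudorandom state).** *Let $s\ge Cn$, $0<\varepsilon<1/10$ and $n\ge C\log(s/\varepsilon)$. The least rank of an $(s,\varepsilon)^*$-pseudorandom $n$-qubit state is*
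$$\Theta\left(\frac1\varepsilon\sqrt{\frac sn}\right).$$
*If also $\varepsilon\le1/\log s$, the least von Neumann entropy of such a state is $\frac12\log(s/n)+\log(1/\varepsilon)\pm O(1)$.*

### 1.2 The Exact Trade-off for Every Spectrum

When advice is counted separately from gates, we can find the leading constant as well. Let $\mathrm{Adv}_{s,S}(\rho)$ be the best advantage of a size-$s$ circuit with $S$ advice qubits in distinguishing $\rho$ from the maximally mixed state. Let $\Lambda_\rho(x)$ be the sum of the $x$ largest eigenvalues of $\rho$, interpolated linearly between integers. Define
$$\Phi_t(\rho)=\max_{x\ge0}\frac{\Lambda_\rho(x)}{1+x^2/t}.$$

**Theorem 1.2 (Exact trade-off).** *Let $S$, $s$ and $\eta\in(0,1)$ depend on $n$. Suppose $t=S/n\to\infty$, $S/\eta=2^{o(n)}$ and $(S/\eta)^C\le s\le2^{n/2}$. Then, uniformly over $n$-qubit states $\rho$,*
$$\min_{U\text{ unitary}}\mathrm{Adv}_{s,S}(U\rho U^\dagger)=(1\pm o(1))\,\Phi_t(\rho)\pm\eta .$$
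*In particular, if $\varepsilon\le1/3$ and $\eta=o(\varepsilon)$, the least rank of a state with $\mathrm{Adv}_{s,S}\le\varepsilon$ is $(1\pm o(1))\sqrt{S/n}/(2\varepsilon)$.*

A normalized projector is called a *flat* state. For a flat state of rank $r$, the formula gives $\sqrt t/(2r)$ when $t\le r^2$, and $t/(t+r^2)$ when $t\ge r^2$. Thus advice that is long enough to hold $t$ eigenvectors can recognize only about $\sqrt t$ of them.

**Programmable measurements.** Advice can be viewed as a program for a fixed measuring device. Program size has been bounded for universal devices [Pér06, KPP19, YRC20], and programs for low-rank measurements are constructed in [YSM24]. For rank one, the symmetric-subspace test is known to be optimal among one-sided tests whose program consists of copies of the vector [CDM+18]. Schoute et al. [SGSV24] study general programs for rank-one reflections.

These works ask for an implementation of a given operation, whereas pseudorandomness requires ruling out even a tiny bias. A related quadratic gap between quantum and classical *samples* appears in the collision problem of Childs, Harrow and Wocjan [CHW07].

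### 1.3 Low-Rank Models of Arbitrary States

The factor-two saving is not special to the maximally mixed state, and it does not need $n$ to be large.

**Theorem 1.3 (Low-rank models).** *For $0<\varepsilon<1$, every $n$-qubit state $\sigma$ is $(s,\varepsilon)^*$-indistinguishable from a state of rank $O(\sqrt{s\log s}/\varepsilon)$ whose support lies in that of $\sigma$.*

In the range of Theorem 1.1, this is optimal up to a factor $O(\sqrt{n\log s})$.

The proof also shows that any $L\ge2$ binary measurements can be matched within $\varepsilon$ by a state of rank $O(\sqrt{\log L}/\varepsilon)$. For comparison, exact matching is possible with rank $O(\sqrt L)$ [Bar95, Pat98]. Gaussian sampling gives rank $O(\log L/\varepsilon^2)$, even with multiplicative error [SYZ08]. For additive error, our bound is the square root of the latter.

### 1.4 Main Techniques

The main task is to show that $S$ qubits describing a random low-dimensional subspace $V$ give only a small bias toward $V$. As in lower bounds for random access codes [Nay99], we divide the information in the advice by a chain rule. Our division is over *dimensions*. Starting from the whole space, we remove one random direction orthogonal to $V$ at a time.

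Suppose the bias, summed over a basis of $V$, is $u$. We show that the step at dimension $d$ must reveal about $4u^2/d$ nats or more about the advice. The harmonic sum over $d$ then gives $S\gtrsim4u^2n$.

To obtain the right constant, we use a Hellinger-type inequality that involves the second moment of an observable both before and after a step. The moment after the step is negligible, because the removed direction is almost independent of the advice.

The matching distinguisher uses copies of a Slater determinant as advice. Theorem 1.3 is proved differently: we repeatedly add random coherences among the small eigenvalues, removing a constant fraction of the rank each time.

### 1.5 Pure States and the Dense Model Theorem

Section 6 draws two consequences for [CCL+17], both for $n\ge C\log(s/\varepsilon)$. First, a random pure state remains pseudorandom against $n-2\log(1/\varepsilon)-2$ qubits of advice, while $n$ qubits break it. Second, under the hypotheses of Theorem 1.1, their counterexample to the Dense Model Theorem extends to distinguishers with quantum advice.

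## 2 Preliminaries

### 2.1 Quantum Information

**Notation.** Put $N=2^n$ and $K=2^S$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms, and $\log$ has base two.

For operators $A$ on $\mathbb C^N\otimes\mathbb C^K$ and $X$ on $\mathbb C^N$, define the $K\times K$ matrix
$$A[X]=\operatorname{tr}_1\big((X\otimes I)A\big).$$
Thus $A[|w\rangle\langle v|]$ is the block $\langle v|A|w\rangle$. We have $\|A[X]\|\le\|A\|\,\|X\|_1$. If $A\ge0$ and $X\ge0$, then $A[X]\ge0$.

**Quantum distinguishers.** Fix a finite universal set of gates on at most three qubits. We assume it is closed under inverses and contains Hadamard, NOT, CNOT and Toffoli.

A distinguisher acts on the input, $S$ advice qubits, and ancillas in state $|0\rangle$. It is described by an operator $0\le A\le I$ on $\mathbb C^N\otimes\mathbb C^K$, which we call a *test*. On input $\rho$ and advice $\tau$, it accepts with probability $\operatorname{tr}(\tau A[\rho])$. With the best advice, its advantage between $\rho$ and $\sigma$ is $\|A[\rho-\sigma]\|$.

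A size-$s$ circuit involves at most $4s$ qubits, so unrestricted advice corresponds to $S=4s$. Up to relabelling advice and ancilla qubits, there are $2^{O(s\log s)}$ circuits of size $s$.

### 2.2 Spectral Notions

Let $\rho$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and put $\lambda_{N+1}=0$. Then
$$\Lambda_\rho(x)=\sum_{k=1}^N(\lambda_k-\lambda_{k+1})\min\{k,x\}.\tag{2.1}$$
This function is concave and nondecreasing, and $\Lambda_\rho(x)/x$ is nonincreasing. The function $x/(1+x^2/t)$ peaks at $x=\sqrt t$. These observations give the following.

**Fact 2.1.**
1. *The maximum defining $\Phi_t$ is attained at some $0<x\le\min\{\sqrt t,N\}$, and $\Phi_t(\rho)\ge\frac12\Lambda_\rho(\sqrt t)$.*
2. *If $t'\ge t$, then $\Phi_t\le\Phi_{t'}\le\sqrt{t'/t}\,\Phi_t$.*
3. *If $\rho$ has rank $r$, then $\Lambda_\rho(x)\ge\min\{1,x/r\}$. If $\rho$ is also flat, then $\Phi_t(\rho)\le\sqrt t/(2r)$.*

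### 2.3 Information-Theoretic and Probabilistic Tools

Let $D(\alpha\|\beta)=\operatorname{tr}\alpha(\ln\alpha-\ln\beta)$. The next two lemmas follow from standard calculations, which we include in Appendix A.

**Lemma 2.2.** *For states $\alpha,\beta$ with $D(\alpha\|\beta)<\infty$ and Hermitian $Y$,*
$$|\operatorname{tr}(\alpha-\beta)Y|\le\sqrt{D(\alpha\|\beta)}\left(\sqrt{\operatorname{tr}\alpha Y^2}+\sqrt{\operatorname{tr}\beta Y^2}\right).$$

**Lemma 2.3.** *Let $B$ be Hermitian on $\mathbb C^N\otimes\mathbb C^K$. Let $v$ be a uniformly random unit vector in the range of a rank-$d$ projector $Q$ on $\mathbb C^N$. Then*
$$\mathbb E\,\big(B[|v\rangle\langle v|]\big)^2\le\frac{(B[Q])^2+(B^2)[Q]}{d^2}.$$

We also use two published inequalities.

**Theorem 2.4 ([Tro15, Theorem 4.1.1]).** *For Hermitian $K\times K$ matrices $H_i$ and independent standard Gaussians $g_i$,*
$$\mathbb E\Big\|\sum_i g_iH_i\Big\|\le\Big(2\ln(2K)\,\Big\|\sum_iH_i^2\Big\|\Big)^{1/2}.$$

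**Theorem 2.5 ([Mec19, Theorem 5.17]).** *Let $f$ be a real function on the $N\times N$ unitaries that is $\ell$-Lipschitz with respect to $\|\cdot\|_2$. For Haar-random $U$ and $y>0$,*
$$\Pr[f(U)\ge\mathbb Ef+y]\le e^{-(N-2)y^2/(24\ell^2)}.$$

As in [BMW09, GFE09], concentration lets us treat one circuit at a time. The advice is maximized inside the expectation, so no union bound over advice states is needed.

**Lemma 2.6.** *Let $U$ be Haar-random. Suppose that for every test $A$, the function $f_A(U)=\lambda_{\max}(A[U\rho U^\dagger-I/N])$ has mean at most $\mu$. Then with probability at least $1-2^{-s}$,*
$$\mathrm{Adv}_{s,S}(U\rho U^\dagger)\le\mu+O\big(\sqrt{s\log s/N}\big).$$

*Proof.* The advantage of $A$ is $\max\{f_A,f_{I-A}\}$. Both functions are $2$-Lipschitz, since $\|U\rho U^\dagger-V\rho V^\dagger\|_1\le2\|U-V\|_2$. Apply Theorem 2.5 and a union bound over the circuits. ∎

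## 3 Distinguishers from Quantum Advice

In this section, we give two attacks on an arbitrary state $\rho$. The first makes asymptotically optimal use of its advice. The second loses a constant factor, but its size is linear in the length of its advice.

Let $e_1,\dots,e_N$ be an eigenbasis of $\rho$ in order of decreasing eigenvalue, and let $P_j$ project onto the first $j$ vectors. In both attacks the advice contains several $n$-qubit registers, and $F_i$ swaps the input with the $i$th register.

### 3.1 The Slater Determinant Test

**Theorem 3.1.** *Let $t=S/n>9$ and $0<\eta<1$. If $s\ge(S/\eta)^C$, then every $\rho$ satisfies*
$$\mathrm{Adv}_{s,S}(\rho)\ge(1-3/\sqrt t)\,\Phi_t(\rho)-2\sqrt t/N-\eta/2 .$$

*Proof.* Take positive integers $j\le N$ and $k$ with $jk\le t$. The advice consists of $jk$ registers in the state
$$\Psi=\Big(\frac1{\sqrt{j!}}\sum_{\pi\in S_j}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(j)}\Big)^{\otimes k}.$$
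Let $J=\sum_{i=1}^{jk}F_i$. This is a Jucys–Murphy element, and the next claim is an instance of its known spectral theory. We give a direct proof.

**Claim 3.2.** *For every $\psi\in\mathbb C^N$, we have $(J-k)(J+j)(\psi\otimes\Psi)=0$. Moreover, $\langle\Psi|J|\Psi\rangle=kP_j$.*

*Proof of Claim.* Let $E_{ab}$ be the sum, over the advice registers, of $|e_a\rangle\langle e_b|$ acting on that register. Then $J=\sum_{a,b}|e_a\rangle\langle e_b|\otimes E_{ba}$.

For $b>j$ we have $E_{ab}\Psi=0$. For $a\le j$, antisymmetry gives $E_{ab}\Psi=k\delta_{ab}\Psi$. Together with $E_{ab}^\dagger=E_{ba}$, these identities prove the second assertion. They also give $J(e_b\otimes\Psi)=k\,e_b\otimes\Psi$ for $b\le j$.

Now let $b>j$ and $z=e_b\otimes\Psi$, so that $Jz=\sum_{a\le j}e_a\otimes E_{ba}\Psi$. Since $[E_{ac},E_{ba}]=\delta_{cb}E_{aa}-E_{bc}$,
$$\begin{aligned}J^2z&=\sum_{a\le j}\sum_ce_c\otimes E_{ac}E_{ba}\Psi\\&=\sum_{a\le j}\sum_ce_c\otimes\big(k\delta_{ac}E_{ba}+k\delta_{cb}I-E_{bc}\big)\Psi\\&=(k-j)Jz+jk\,z .\end{aligned}$$
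The claim follows by linearity. ∎

The distinguisher runs the Hadamard test for $W=\exp\big(i\pi(J-k)/(j+k)\big)$. It accepts the eigenvalue $k$ of $J$ and rejects the eigenvalue $-j$. On vectors $\psi\otimes\Psi$, its test operator therefore equals $(J+j)/(j+k)$. It accepts an input $\xi$ with probability $(j+k\operatorname{tr}P_j\xi)/(j+k)$, so its advantage is
$$\frac k{j+k}\Big(\Lambda_\rho(j)-\frac jN\Big).\tag{3.1}$$

To implement it, use the Lie–Trotter formula to approximate $W$ by a scalar phase and $\mathrm{poly}(jk/\eta)$ factors $e^{i\theta F_i}$. For a controlled factor, write the eigenvalue of $F_i$ onto a clean qubit with the swap-test circuit, apply a controlled phase, and uncompute. Approximating the phases by Solovay–Kitaev gives a circuit of size $\mathrm{poly}(S/\eta)$ whose advantage is within $\eta/2$ of (3.1).

Finally, take $x$ as in Fact 2.1(1), and set $j=\lceil x\rceil$ and $k=\lfloor t/j\rfloor$. Then $j\le2\sqrt t<t$, so $k\ge1$. Also $k\ge(t-j)/j$ and $j^2-j\le x^2+x$. Hence
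$$\frac k{j+k}\ge\frac{t-j}{t+x^2+x}\ge\frac{1-2/\sqrt t}{1+1/(2\sqrt t)}\cdot\frac t{t+x^2}\ge\frac{1-3/\sqrt t}{1+x^2/t}.$$
Substitute this into (3.1) and use $\Lambda_\rho(j)\ge\Lambda_\rho(x)$. ∎

### 3.2 A Test of Linear Size

The second attack uses the partial swaps of Lloyd, Mohseni and Rebentrost [LMR14].

**Theorem 3.3.** *For every integer $1\le m\le N$, a circuit of size $O(m^2n)$ with quantum advice distinguishes $\rho$ from $I/N$ with advantage at least $(\Lambda_\rho(m)-m/N)/9$.*

*Proof.* Let $T=m^2$ and $\chi=P_m/m$. Choose a power of two $M$ such that $\theta=\pi/M$ lies in $(1/(2m),1/m]$. The advice has three parts:

- $T$ copies of $\chi$;
- a control qubit $(|0\rangle+ie^{-iT\theta}|1\rangle)/\sqrt2$;
- an eigenvector of the increment modulo $M$, with eigenvalue $e^{2i\theta}$.

The unitary $V_l=e^{i\theta}(\cos\theta-i\sin\theta\,F_l)$ fixes symmetric vectors and multiplies antisymmetric ones by $e^{2i\theta}$. We implement controlled-$V_l$ exactly by computing the symmetry bit, performing a controlled increment, and uncomputing. This standard phase kickback costs $O(n+\log M)=O(n)$ gates.

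Run the Hadamard test for $V_T\cdots V_1$ with the given control qubit. Since $\operatorname{tr}_2(F(I\otimes\chi))=\chi$, an input $\xi$ is accepted with probability
$$\frac12+\frac12\operatorname{Re}\Big(i\operatorname{tr}\big[\xi(\cos\theta-i\sin\theta\,\chi)^T\big]\Big)=\frac12+\frac{b\sin\varphi}2\operatorname{tr}P_m\xi .$$
Here $b=|\cos\theta-i\sin\theta/m|^T$ and $\varphi=T\arctan(\tan\theta/m)$.

We have $b\ge\cos^T\theta\ge1-T\theta^2/2\ge1/2$. By concavity of $\arctan$ and convexity of $\tan$,
$$1/2<m\theta\le\varphi\le m\tan(1/m)\le\tan1<\pi/2 .$$
Therefore $(b\sin\varphi)/2\ge\sin(1/2)/4>1/9$. ∎

## 4 Pseudorandomness in a Random Eigenbasis

We now show that in a random eigenbasis, no advice does substantially better than the Slater determinants. We first treat subspaces, then arbitrary spectra, and then deduce Theorems 1.1 and 1.2.

Let $S\ge1$, fix an integer $1\le w<n/6$, and put
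$$R=2^w,\qquad t'=\frac S{n-6w}.$$
Let $v_1,\dots,v_N$ be a Haar-random orthonormal basis, and let $Q_d$ project onto the span of $v_1,\dots,v_d$.

### 4.1 The Bias toward a Random Subspace

**Theorem 4.1.** *Let $A$ be a test, and let $\tau$ be a state on $\mathbb C^K$ that depends measurably on the basis. Define*
$$a=\mathbb E\operatorname{tr}\tau A[I/N],\qquad u_r=\mathbb E\operatorname{tr}\tau A[Q_r]-ra .$$
*Then for every $1\le r\le R$,*
$$|u_r|\le\sqrt{t'}\,\Big(\sqrt{a(1-a)}+5/R\Big).$$

*Proof.* Fix $r$, and write $u=u_r$ and $\nu=\sqrt{a(1-a)}$. Replacing $\tau$ by $\mathbb E[\tau\mid v_1,\dots,v_r]$ changes neither $a$ nor $u$. So we may assume that $\tau$ depends only on $v_1,\dots,v_r$.

Let $\bar A=A[I/N]$, $B=A-I\otimes\bar A$ and $Y_i=B[|v_i\rangle\langle v_i|]$. Then $\|B\|\le1$, $\sum_iY_i=B[I]=0$, and $u=\sum_{i\le r}\mathbb E\operatorname{tr}\tau Y_i$. By symmetry among the remaining vectors,
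$$\mathbb E\operatorname{tr}\tau Y_i=-\frac u{N-r}\qquad(i>r).\tag{4.1}$$

We reveal the basis starting from its last vector, and define
$$\tau_d=\mathbb E[\tau\mid v_{d+1},\dots,v_N],\qquad I_d=\mathbb E\,D(\tau_{d-1}\|\tau_d).$$
The conditional expectation of $\tau_{d-1}$ given $v_{d+1},\dots,v_N$ is $\tau_d$. Hence the divergence is finite almost surely, and $I_d=\mathbb EH(\tau_d)-\mathbb EH(\tau_{d-1})$, where $H$ is von Neumann entropy in nats. The $I_d$ are nonnegative and telescope, so
$$\sum_dI_d\le\ln K.\tag{4.2}$$

The vectors $v_{d+1},\dots,v_N$ determine $Q_d$, and given them, $v_d$ is uniform in the range of $Q_d$. We use this to compare the observable $Y_d$ in the states $\tau_d$ and $\tau_{d-1}$.

**Claim 4.2.** *For $d>r$, we have $|\mathbb E\operatorname{tr}(\tau_d-\tau_{d-1})Y_d|\ge|u|/d$.*

*Proof of Claim.* Since $Y_d$ is a function of $v_d$,
$$\mathbb E\operatorname{tr}\tau_{d-1}Y_d=\mathbb E\operatorname{tr}\tau Y_d=-\frac u{N-r}.$$
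On the other hand, averaging over $v_d$ and using (4.1) gives
$$\mathbb E\operatorname{tr}\tau_dY_d=\frac1d\,\mathbb E\operatorname{tr}\tau B[Q_d]=\frac1d\Big(u-\frac{(d-r)u}{N-r}\Big).$$
The difference is $\frac ud\cdot\frac N{N-r}$. ∎

**Claim 4.3.** *For $d>r$,*
$$\sqrt{\mathbb E\operatorname{tr}\tau_{d-1}Y_d^2}\le\sqrt{\frac2N},\qquad\sqrt{\mathbb E\operatorname{tr}\tau_dY_d^2}\le\frac\nu{\sqrt d}+\frac{2r}d+\sqrt{\frac2N}.$$

*Proof of Claim.* For a random Hermitian matrix $Z$, define the seminorm $\|Z\|_\tau=(\mathbb E\operatorname{tr}\tau Z^2)^{1/2}$.

For $i>r$, condition on $v_1,\dots,v_r$ and apply Lemma 2.3 with $Q=I-Q_r$. Since $B[Q]=-B[Q_r]$ has norm at most $r$,
$$\|Y_i\|_\tau^2\le\frac{r^2+N-r}{(N-r)^2}\le\frac2N.$$
The last step uses $r\le R$ and $N\ge2R^6$. This proves the first bound, because $\mathbb E\operatorname{tr}\tau_{d-1}Y_d^2=\|Y_d\|_\tau^2$.

For the second bound, condition on $v_{d+1},\dots,v_N$ and apply Lemma 2.3 with $Q=Q_d$:
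$$d^2\,\mathbb E\operatorname{tr}\tau_dY_d^2\le\|B[Q_d]\|_\tau^2+\mathbb E\operatorname{tr}\tau\,(B^2)[Q_d].\tag{4.3}$$
The triangle inequality gives $\|B[Q_d]\|_\tau\le r+d\sqrt{2/N}$. For the other term, note that
$$\mathbb E[Q_d\mid v_1,\dots,v_r]=Q_r+\frac{d-r}{N-r}(I-Q_r)\le Q_r+\frac dNI,$$
and
$$(B^2)[I/N]=(A^2)[I/N]-\bar A^2\le\bar A-\bar A^2 .$$
By Cauchy–Schwarz, $\mathbb E\operatorname{tr}\tau\bar A^2\ge a^2$. So the last term of (4.3) is at most $r+d\nu^2$. Take square roots in (4.3) and use $\sqrt r\le r$. ∎

Apply Lemma 2.2 to $\tau_{d-1}$, $\tau_d$ and $Y_d$, take expectations, and use Cauchy–Schwarz. The two claims yield
$$|u|\le\sqrt{dI_d}\,\Big(\nu+\frac{2r}{\sqrt d}+2\sqrt{\frac{2d}N}\Big).$$
For $R^4\le d\le N/R^2$, the bracket is at most $\nu+5/R$, so $u^2/d\le(\nu+5/R)^2I_d$. Summing over this range and using (4.2) gives
$$u^2\ln(N/R^6)\le(\nu+5/R)^2\ln K .$$
Since $\ln K/\ln(N/R^6)=t'$, the theorem follows. ∎

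### 4.2 Arbitrary Spectra

**Theorem 4.4.** *For every $\rho$, with probability at least $1-2^{-s}$ over Haar-random $U$,*
$$\mathrm{Adv}_{s,S}(U\rho U^\dagger)\le\Phi_{t'}(\rho)+5\sqrt{t'}/R+O\big(\sqrt{s\log s/N}\big).$$

*Proof.* By Lemma 2.6, it suffices to bound $\mathbb Ef_A$ for a fixed test $A$. Write $U\rho U^\dagger=\sum_i\lambda_i|v_i\rangle\langle v_i|$. Let $\tau$ be the flat state on the top eigenspace of $A[U\rho U^\dagger-I/N]$. With $a$, $\nu$ and $u_k$ defined as above,
$$\mathbb Ef_A=\sum_{k=1}^N(\lambda_k-\lambda_{k+1})u_k .$$
We claim that for every $k$,
$$u_k\le\min\{k(1-a),\nu\sqrt{t'}\}+5k\sqrt{t'}/R.\tag{4.4}$$

For $k\le R$, combine Theorem 4.1 with the bound $u_k\le k(1-a)$, which holds because $A\le I$.

For $k>R$, note that permuting the basis preserves its distribution. So Theorem 4.1 applies to any $R$ of the basis vectors, with the same $a$. Averaging over the $R$-subsets of $\{1,\dots,k\}$ gives
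$$u_k\le\frac kR\sqrt{t'}\,(\nu+5/R)\le3k\sqrt{t'}/R .$$
This proves (4.4).

Now sum (4.4) with weights $\lambda_k-\lambda_{k+1}$. The error terms total $5\sqrt{t'}/R$, since $\sum_kk(\lambda_k-\lambda_{k+1})=1$. If $a=1$, the main terms vanish. Otherwise put $x=\sqrt{t'a/(1-a)}$. By (2.1), the main terms total
$$(1-a)\Lambda_\rho(x)=\frac{\Lambda_\rho(x)}{1+x^2/t'}\le\Phi_{t'}(\rho).\qquad∎$$

### 4.3 The Entropy Thresholds

*Proof of Theorem 1.1.* For the upper bound, take $S=4s$ and $w=\lfloor n/12\rfloor$, so that $t'\le8s/n$. Apply Theorem 4.4 to a flat state of rank $r=\lceil\sqrt{8s/n}/\varepsilon\rceil$. By Fact 2.1(3), $\Phi_{t'}\le\varepsilon/2$. Since $n\ge C\log(s/\varepsilon)$, we have $r\le N$, and the two error terms total at most $\varepsilon/2$. The resulting state is pseudorandom and has entropy $\log r$.

Conversely, let $\rho$ be $(s,\varepsilon)^*$-pseudorandom. Since $s\ge Cn$, Theorem 3.3 applies with some integer $m=\Theta(\sqrt{s/n})$. It gives
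$$\Lambda_\rho(m)\le9\varepsilon+m/N\le10\varepsilon<1 .$$
By Fact 2.1(3), the rank is at least $m/(10\varepsilon)$.

The eigenvalues after the $m$th are each at most $10\varepsilon/m$, and they sum to at least $1-10\varepsilon$. So the von Neumann entropy is at least $(1-10\varepsilon)\log(m/(10\varepsilon))$. This is $\log(m/\varepsilon)-O(1)$ when $\varepsilon\le1/\log s$. ∎

*Proof of Theorem 1.2.* Theorem 3.1 gives the lower bound for every $U$. For the upper bound, take $w=\lceil\log(S/\eta)\rceil=o(n)$ in Theorem 4.4. Both error terms are then $o(\eta)$. Also $t'=(1+o(1))t$, so $\Phi_{t'}=(1+o(1))\Phi_t$ by Fact 2.1(2).

For the statement about rank, Fact 2.1 shows that every state of rank $r$ has $\Phi_t\ge\frac12\min\{1,\sqrt t/r\}$, while a flat one has $\Phi_t\le\sqrt t/(2r)$. Since $\varepsilon\le1/3$ and $\eta=o(\varepsilon)$, the threshold is $r=(1\pm o(1))\sqrt t/(2\varepsilon)$. ∎

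The argument does not determine the advantage for all short advice lengths.

**Open Problem 4.5.** For fixed $t$ and $r$, what is the limiting advantage of $tn$ advice qubits against a random flat state of rank $r$? Does it depend only on $r$ and $\lfloor t\rfloor$?

## 5 Low-Rank Models

In this section, we prove Theorem 1.3. The iteration resembles repeated halving in discrepancy theory. The comparison of Haar and Gaussian matrices goes back to Marcus and Pisier [MP81].

**Theorem 5.1.** *Let $A_1,\dots,A_L$ be tests on $\mathbb C^N\otimes\mathbb C^K$. For every state $\sigma$ and integer $r\ge1$, there is a state $\sigma'$ of rank at most $r$, with support inside that of $\sigma$, such that*
$$\max_l\|A_l[\sigma-\sigma']\|\le\frac{40\sqrt{\ln(2KL)}}r .$$

*Proof.* Replacing the tests by their direct sum, and $K$ by $KL$, we may assume that there is a single test $A$. We may also assume $r\ge3$, since otherwise the bound exceeds one.

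**Claim 5.2.** *If $\sigma$ has rank $k\ge4$, there is a state $\tilde\sigma$ of rank $k-\lfloor k/4\rfloor$, with support inside that of $\sigma$, such that $\|A[\tilde\sigma-\sigma]\|\le4\sqrt{2\ln(2K)}/k$.*

*Proof of Claim.* Let $h=\lfloor k/4\rfloor$. Split the $2h$ smallest nonzero eigenvalues into two lists $p_1,\dots,p_h$ and $q_1,\dots,q_h$, with orthonormal eigenvectors $e_i$ and $f_j$. Each of these eigenvalues is at most $2/k$. For an $h\times h$ matrix $Z$, define
$$\Delta(Z)=\sum_{i,j}\sqrt{p_iq_j}\,\big(Z_{ij}|e_i\rangle\langle f_j|+\overline{Z_{ij}}\,|f_j\rangle\langle e_i|\big).$$

Let $U$ be unitary. On the span of these eigenvectors, $\sigma+\Delta(U)$ equals
$$\sigma^{1/2}\begin{pmatrix}I&U\\U^\dagger&I\end{pmatrix}\sigma^{1/2},$$
which is positive semidefinite of rank $h$. Since $\Delta(U)$ is traceless, $\sigma+\Delta(U)$ is a state of rank $k-h$. It remains to choose $U$.

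Let $Z$ have independent standard complex Gaussian entries, and put $M_{ij}=\langle f_j|A|e_i\rangle$. Then $A[\Delta(Z)]$ is a Gaussian series. The squares of its Hermitian coefficients sum to
$$\sum_{i,j}p_iq_j\big(M_{ij}M_{ij}^\dagger+M_{ij}^\dagger M_{ij}\big)\le\frac{8h}{k^2}I .$$
Here we used $\sum_iM_{ij}M_{ij}^\dagger\le\langle f_j|A^2|f_j\rangle\le I$, and similarly $\sum_jM_{ij}^\dagger M_{ij}\le I$. By Theorem 2.4,
$$\mathbb E\|A[\Delta(Z)]\|\le4\sqrt{h\ln(2K)}/k .$$

In the polar decomposition $Z=U|Z|$, the factor $U$ is Haar-random and independent of $|Z|$. Unitary invariance gives $\mathbb E[Z\mid U]=\gamma U$, where $\gamma=\mathbb E\|Z\|_1/h$.

We have $\mathbb E\|Z\|_2^2=h^2$ and $\mathbb E\|Z\|_4^4=2h^3$. Hölder's inequality then gives $h^2\le(\gamma h)^{2/3}(2h^3)^{1/3}$, so $\gamma\ge\sqrt{h/2}$. Since $\Delta$ is real-linear, Jensen's inequality yields
$$\mathbb E\|A[\Delta(U)]\|\le\gamma^{-1}\,\mathbb E\|A[\Delta(Z)]\|\le4\sqrt{2\ln(2K)}/k .$$
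Some $U$ meets this bound. ∎

Apply the claim repeatedly until the rank is at most $r$. Each step multiplies the rank by at most $6/7$, so the values $1/k$ over all steps sum to at most $7/r$. The total error is at most $28\sqrt{2\ln(2K)}/r\le40\sqrt{\ln(2K)}/r$. ∎

Theorem 1.3 follows by taking $K=2^{4s}$ and the $L=2^{O(s\log s)}$ tests of size $s$. The statement about $L$ binary measurements is the case $K=1$.

## 6 Application to Pure States and the Dense Model Theorem

A swap test with $n$ advice qubits distinguishes any pure state from $I/N$. We first show that almost all of those qubits are needed.

**Proposition 6.1.** *Let $0<\varepsilon<1$, $n\ge C\log(s/\varepsilon)$ and $S\le n-2\log(1/\varepsilon)-2$. A Haar-random pure state has $\mathrm{Adv}_{s,S}\le\varepsilon$ with probability at least $1-2^{-s}$.*

*Proof.* For a test $A$, let $B=A-I\otimes A[I/N]$. Lemma 2.3 with $Q=I$ gives
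$$\mathbb E\big\|B[|v\rangle\langle v|]\big\|^2\le\operatorname{tr}\mathbb E\big(B[|v\rangle\langle v|]\big)^2\le K/N\le\varepsilon^2/4 .$$
Apply Lemma 2.6 with $\mu=\varepsilon/2$. ∎

Recall that $\rho$ is $\delta$-*dense* in $\sigma$ if $\delta\rho\le\sigma$. The next argument is that of [CCL+17], with a low-rank state in place of their pure state.

**Corollary 6.2.** *Assume the hypotheses of Theorem 1.1. There are an $(s,\varepsilon)^*$-pseudorandom state $\sigma$, and a state $\rho$ that is $\frac12$-dense in $I/N$, with the following property. For every $\delta>0$, measuring one qubit distinguishes $\rho$ with advantage at least $1/3$ from every state that is $\delta$-dense in $\sigma$.*

*Proof.* Let $\sigma=Q_r/r$ be the random state from the proof of Theorem 1.1. Let $\rho=|1\rangle\langle1|\otimes I/2^{n-1}$, and let $Z_1$ be the Pauli $Z$ operator on the first qubit.

For all $i,j$ we have $\mathbb E|\langle v_i|Z_1|v_j\rangle|^2\le1/(N-1)$. For $i\ne j$ this follows by symmetry, and for $i=j$ it follows from Lemma 2.3. Hence $\mathbb E\|Q_rZ_1Q_r\|_2^2\le r^2/(N-1)$. By Markov's inequality, with positive probability $\sigma$ is pseudorandom and $\|Q_rZ_1Q_r\|\le1/3$.

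A state that is dense in $\sigma$ is supported in the range of $Q_r$, so its first qubit reads $1$ with probability at most $2/3$. For $\rho$, that probability is one. ∎

## A Proofs of the Auxiliary Lemmas

*Proof of Lemma 2.2.* Put $\Gamma=\sqrt\alpha-\sqrt\beta$, so that $\alpha-\beta=\Gamma\sqrt\alpha+\sqrt\beta\,\Gamma$. By Cauchy–Schwarz,
$$|\operatorname{tr}(\alpha-\beta)Y|\le\|\Gamma\|_2\big(\|\sqrt\alpha\,Y\|_2+\|Y\sqrt\beta\|_2\big).$$
It remains to show $\|\Gamma\|_2^2\le D(\alpha\|\beta)$.

Diagonalize $\alpha=\sum_i\alpha_i|x_i\rangle\langle x_i|$ and $\beta=\sum_j\beta_j|y_j\rangle\langle y_j|$. Define the probability distributions $p_{ij}=\alpha_i|\langle x_i|y_j\rangle|^2$ and $q_{ij}=\beta_j|\langle x_i|y_j\rangle|^2$. Using $\ln z\ge2-2/\sqrt z$,
$$D(\alpha\|\beta)=\sum_{i,j}p_{ij}\ln\frac{p_{ij}}{q_{ij}}\ge2-2\sum_{i,j}\sqrt{p_{ij}q_{ij}}=2-2\operatorname{tr}\sqrt\alpha\sqrt\beta=\|\Gamma\|_2^2 .\qquad∎$$

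*Proof of Lemma 2.3.* Choose an orthonormal basis whose first $d$ vectors span the range of $Q$, and let $B_{ij}=\langle i|B|j\rangle$. For indices at most $d$, the coordinates of $v$ satisfy
$$\mathbb E\,\bar v_iv_j\bar v_kv_l=\frac{\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}}{d(d+1)} .$$
Therefore
$$\mathbb E\big(B[|v\rangle\langle v|]\big)^2=\frac{(B[Q])^2+\sum_{i,j\le d}B_{ij}B_{ij}^\dagger}{d(d+1)} .$$
Extending the sum to all $j\le N$ adds positive semidefinite terms and turns it into $(B^2)[Q]$. ∎
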